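# Exact Tail Conditions for the Linearization of Multivariate M-Estimators over Quasi-Convex Kernels

Claude

*Autonomous unpublished manuscript*

We study consistent M-estimators in dimension $d\ge2$ whose kernel is continuous and quasi-convex in the parameter and differentiable at the true value. The risk is assumed to have a nondegenerate quadratic expansion, and the averaged score to be of order $n^{1/\alpha-1}$, where $1<\alpha\le2$. We determine which bounds on the tail of the envelope $B$ of the normalized Taylor remainder guarantee asymptotic linearity. For $\alpha<2$ the condition is $\Pr\{B>u\}=o(u^{-\alpha}(\log u)^{1-\alpha})$. For $\alpha=2$ it is an integral test that is strictly stronger than a finite variance. If only $E[B^\alpha]<\infty$, the error is $o_{\Pr}((\log n/n)^{1-1/\alpha})$, and no faster rate holds in general. The lower bounds hold along subsequences, for location estimators with an even loss and a symmetric discrete distribution. In particular, a theorem of Arcones for unimodal losses on the line fails in every dimension $d\ge2$.

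*AMS subject classifications:* primary 62F12, secondary 62E20, 60E15.

*Key words and phrases:* M-estimators, quasi-convexity, stable distributions, lower bounds.

## 1. INTRODUCTION

We ask how far unimodality of the loss can replace an entropy condition in the limit theory of multivariate M-estimators. Let $X,X_1,X_2,\dots$ be i.i.d. with law $P$ on a measurable space $S$, and let $\theta_0$ be an interior point of $\Theta\subset\mathbb R^d$. A kernel is a function $g:S\times\Theta\to\mathbb R$ that is measurable in $x$ and continuous in $\theta$ on a ball $\{|\theta-\theta_0|\le\delta_0\}$. It is *quasi-convex* if each $g(x,\cdot)$ has convex sublevel sets in this ball. Put

$$M(\theta)=E[g(X,\theta)-g(X,\theta_0)],\qquad M_n(\theta)=n^{-1}\sum_{i=1}^n(g(X_i,\theta)-g(X_i,\theta_0)).$$

An M-estimator $\hat\theta_n$ is an approximate minimizer of $M_n$. Given a score function $\phi:S\to\mathbb R^d$, define

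$$r(x,\theta)=g(x,\theta_0+\theta)-g(x,\theta_0)-\theta'\phi(x),\qquad B_\delta(x)=\sup_{0<|\theta|\le\delta}\frac{|r(x,\theta)|}{|\theta|},\qquad B=B_{\delta_0}.$$

Suppose that $M(\theta_0+\theta)=\theta'V\theta+o(|\theta|^2)$ with $V$ positive definite. The estimator is asymptotically linear at rate $a_n$ if

$$a_n(\hat\theta_n-\theta_0)+2^{-1}V^{-1}a_n(P_n-P)\phi\xrightarrow{\Pr}0,\tag{1.1}$$

where $P_n$ is the empirical measure. With $a_n=n^{1-1/\alpha}$, this transfers a normal or $\alpha$-stable limit from the score to the estimator.

Most proofs of (1.1) control the complexity of the class $\{g(\cdot,\theta)\}$ through a Lipschitz, bracketing or VC condition (Huber, 1967; Pollard, 1985; van der Vaart, 1998, Theorem 5.23; Arcones, 2000). For convex kernels no such condition is needed, and second moments of $\phi$ and $B$ suffice for a normal limit (Haberman, 1989; Niemiro, 1992; Hjort and Pollard, 1993). Brunel (2025) treats convex kernels under constraints. Arcones (2000, Theorem 14) considered $g(x,\theta)=\rho(x-\theta)$ with $\rho$ merely continuous and unimodal, but only for $d=1$, where the class is VC subgraph. In higher dimensions, convexity of level sets does not give the VC property; see Naszódi and Taschuk (2010) for translates of a convex body in $\mathbb R^3$.

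We show that the theorem of Arcones itself fails for $d\ge2$, and we find what must be added to it. Say that a nonnegative random variable $\xi$ satisfies $(T_\alpha)$ if

$$\lim_{u\to\infty}u^\alpha(\log u)^{\alpha-1}\Pr\{\xi>u\}=0\qquad\text{when }1<\alpha<2,$$

$$\int_0^\infty\big(E[\xi^2I_{\xi>\exp(u^2)}]\big)^{1/2}\,du<\infty\qquad\text{when }\alpha=2.$$

For a tail of order $u^{-\alpha}(\log u)^{-p}$, this means $p>\alpha-1$ if $\alpha<2$, and $p>2$ if $\alpha=2$.

Consider a consistent M-estimator over a quasi-convex kernel that is differentiable at $\theta_0$. Assume the above expansion of $M$ and $(P_n-P)\phi=O_{\Pr}(n^{1/\alpha-1})$. We prove that (1.1) holds if $B(X)$ satisfies $(T_\alpha)$. For $d\ge2$, *every* tail bound on $B$ that violates $(T_\alpha)$ admits a counterexample, which can be taken to be a location estimator. We also prove that $E[B^\alpha]<\infty$ gives

$$\hat\theta_n-\theta_0=o_{\Pr}\big((\log n/n)^{1-1/\alpha}\big),\tag{1.2}$$

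and that for $d\ge2$ no sequence of smaller order is valid for all such models.

We write $Pf=E[f(X)]$ and $\|f\|_p=(P|f|^p)^{1/p}$. A vector $v$ has coordinates $v^{(l)}$, Euclidean norm $|v|$, and $\ell_1$ and $\ell_\infty$ norms $|v|_1$ and $|v|_\infty$. Cubes are closed, with sides parallel to the axes. The letter $c$ stands for positive constants, not always the same. We put $\gamma=1-1/\alpha$ and $b_l=2^{2^l}$. By monotonicity, $(T_2)$ is equivalent to

$$\sum_{l\ge0}2^{l/2}\big(E[\xi^2I_{\xi>b_l}]\big)^{1/2}<\infty.\tag{1.3}$$

In Section 2, we reduce (1.1) to a comparison of empirical and population minima over cubes.

In Section 3, we make this comparison for quasi-convex kernels and obtain the upper bounds. The geometric input is Helly's theorem, with the leave-one-out argument of Clarkson (1995) and Calafiore and Campi (2005). We also use the random-sample packing argument of Dudley (1978), truncation along a chain as in Ossiander (1987), and a negative offset as in Liang, Rakhlin and Sridharan (2015).

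In Section 4, we prove the lower bounds, which are the main results. Like Naszódi and Taschuk (2010), we use the freedom to perturb a strictly convex boundary. The additional difficulty is that the risk must remain smooth. The logarithm measures how much oscillation can be cancelled in the risk by other quasi-convex functions. A related logarithmic loss for abstract sample compression schemes is due to Hanneke and Kontorovich (2018). Their scheme and distribution change with $n$, whereas our loss and distribution are fixed.

In Section 5, we combine the two directions and return to the theorem of Arcones.

## 2. LINEARIZATION THROUGH MINIMA OVER CUBES

Conditions (A.1)–(A.3) below are those of Arcones (2000, Theorem 1). His two conditions on suprema of the empirical process are replaced by (D.1) and (D.2).

**THEOREM 1.** *Let $a_n\to\infty$. Suppose that:*

(A.1) *$\hat\theta_n\xrightarrow{\Pr}\theta_0$ and $M_n(\hat\theta_n)\le\inf_\Theta M_n+o_{\Pr}(a_n^{-2})$.*

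(A.2) *$M(\theta_0+\theta)=\theta'V\theta+o(|\theta|^2)$ as $\theta\to0$, with $V$ symmetric and positive definite.*

(A.3) *$P|\phi|<\infty$ and $a_n(P_n-P)\phi=O_{\Pr}(1)$.*

(D.1) *$PB<\infty$ and $B_\delta(X)\to0$ a.s. as $\delta\to0$.*

(D.2) *There are numbers $e_n(\delta)$, nondecreasing in $\delta$, with $\lim_{\delta\to0}\limsup_na_ne_n(\delta)=0$, such that for $n\ge3$, $\delta\le\delta_0$ and every cube $T$ in the unit ball,*

$$E\Big|\min_{\theta\in\delta T}P_nr(\cdot,\theta)-\min_{\theta\in\delta T}Pr(\cdot,\theta)\Big|\le\delta e_n(\delta).\tag{2.1}$$

*Then (1.1) holds.*

*Proof.* Take $\theta_0=0$. By (D.1), $E[r(X,\theta)]=o(|\theta|)$. Hence (A.2) gives $P\phi=0$ and $E[r(X,\theta)]=M(\theta)$.

Choose $v,\delta_1>0$ such that $M(\theta)\ge v|\theta|^2$ for $|\theta|\le\delta_1$ and $e_n(\delta_1)=O(a_n^{-1})$. Cover $\{1/4\le|t|\le1/2\}$ by finitely many cubes contained in $\{1/8\le|t|\le1\}$. For $\delta\le\delta_1$, Markov's inequality and (2.1) give

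$$\Pr\{P_nr(\cdot,\theta)<v|\theta|^2/32\text{ for some }\delta/4\le|\theta|\le\delta/2\}\le c\,e_n(\delta)/\delta.\tag{2.2}$$

Sum this over $\delta=2^{-j}\delta_1\ge L/a_n$. For large $n$, with probability at least $1-c/L$,

$$M_n(\theta)\ge v|\theta|^2/32-|\theta||P_n\phi|\qquad\text{for }L/a_n\le|\theta|\le\delta_1/2.$$

Since $M_n(\hat\theta_n)\le o_{\Pr}(a_n^{-2})$, it follows that $\hat u_n=a_n\hat\theta_n$ is bounded in probability.

Let $Z_n=a_nP_n\phi$ and $q_n(u)=u'Z_n+u'Vu$. The minimizer of $q_n$ is $u_n=-2^{-1}V^{-1}Z_n$. Fix $L$ and $0<\eta<1$. Cover $\{|u|\le L\}$ by finitely many cubes $T\subset\{|u|\le L+1\}$ of diameter at most $\eta$. By (A.2) and (2.1) with $\delta=(L+1)/a_n$,

$$\min_{u\in T}a_n^2P_nr(\cdot,u/a_n)\xrightarrow{\Pr}\min_{u\in T}u'Vu.$$

Thus, uniformly over these cubes and over $u\in T$,

$$\Big|\min_{t\in T}a_n^2M_n(t/a_n)-q_n(u)\Big|\le c\eta(|Z_n|+L+1)+o_{\Pr}(1).$$

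When $|\hat u_n|,|u_n|\le L$, apply this to cubes containing $\hat u_n$ and $u_n$. By (A.1),

$$(\hat u_n-u_n)'V(\hat u_n-u_n)=q_n(\hat u_n)-q_n(u_n)\le c\eta(|Z_n|+L+1)+o_{\Pr}(1).$$

Let $\eta\to0$ and then $L\to\infty$. ∎

## 3. CONVERGENCE OF M-ESTIMATORS OVER QUASI-CONVEX KERNELS

We begin with a deterministic lemma. It provides small nets whose accuracy at a point depends on how nearly that point minimizes the sum of the functions.

**LEMMA 2.** *Let $T$ be a cube in the unit ball and let $N\ge2$. For $i\le N$, let $f_i$ be continuous on $T$, with $|f_i|\le F_i$ and with $f_i(t)+t'\phi_i$ quasi-convex for some $\phi_i\in\mathbb R^d$. Put*

$$\mathbf f=(f_1,\dots,f_N),\qquad W=\sum_i(F_i+|\phi_i|),\qquad\Delta(t)=\sum_if_i(t)-\min_T\sum_if_i.$$

(a) *There is a set $U\subset T$ of at most $N^{5d}$ points such that each $t\in T$ has an $s\in U$ with $\sum_i(f_i(s)-f_i(t))^+\le3W/N$.*

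(b) *For each integer $k\ge2$ there is a map $\pi:U\to U$, with at most $k^{5d}$ values, such that $|\mathbf f(t)-\mathbf f(\pi t)|_1\le cW/k+2\Delta(t)$. Here $c$ depends only on $d$.*

*Proof.* We may assume $W>0$. Divide $T$ into $k^d$ equal cubes $Q$ with centers $t_Q$, and assign each point of $T$ to one cube that contains it. Put $W_i=F_i+|\phi_i|$. On $Q$, the function $h_i(t)=f_i(t)+(t-t_Q)'\phi_i$ is quasi-convex, with $|h_i|\le W_i$ and $|h_i-f_i|\le W_i/k$. Consider the compact convex sets

$$C_{i,j}=\{t\in Q:h_i(t)\le jW_i/k\},\qquad i\le N,\quad j=-k,\dots,k.$$

Given a list of pairs $(i,j)$ and $t\in Q$, intersect $Q$ with those listed sets that contain $t$. Let $s(t)$ be the point of least norm in this intersection.

At most $d$ of the sets already determine $s(t)$. Indeed, together with $Q\cap\{u:|u|<|s(t)|\}$ they have empty intersection. By Helly's theorem, so does a subfamily of at most $d+1$ sets, and this subfamily must include the added set. Hence, for a list of length $\ell$, the map $s$ takes at most $k^d(\ell+1)^d$ values on $T$.

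For (a), take $k=N$ and the list of all pairs. Then $h_i(s(t))\le h_i(t)+W_i/N$ for each $i$, and $s$ has at most $(3N^3)^d\le N^{5d}$ values.

For (b), draw a list of $k$ independent pairs, where $i$ has probability $W_i/W$ and $j$ is uniform. Fix $t$. The set given by one further pair contains $t$ but not $s(t)$ with probability at most $d/(k+1)$. To see this, choose at most $d$ of the $k+1$ positions that determine the least-norm point for the longer list. Deleting any other position leaves that point unchanged, and the bound follows by exchangeability.

Given the first $k$ pairs, the same event has probability at least

$$\frac1{2k+1}\Big(\frac kW\sum_i(h_i(s(t))-h_i(t))^+-1\Big).$$

Therefore $E\sum_i(f_i(s(t))-f_i(t))^+\le(2d+3)W/k$. Put $\lambda=4(2d+3)W/k$. With probability at least $1/2$,

$$|\mathbf f(s(t))-\mathbf f(t)|_1=2\sum_i(f_i(s(t))-f_i(t))^++\Delta(t)-\Delta(s(t))\le\lambda+\Delta(t).\tag{3.1}$$

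Now go through $U$ in order of nondecreasing $\Delta$. If a point $u$ already kept satisfies $|\mathbf f(t)-\mathbf f(u)|_1\le2\lambda+2\Delta(t)$, put $\pi t=u$. Otherwise keep $t$ and put $\pi t=t$. For some list, (3.1) holds at half or more of the kept points. By the triangle inequality, $s$ is one-to-one on those points. So at most $2k^d(k+1)^d\le k^{5d}$ points are kept. ∎

For a function $F\ge0$ on $S$, define

$$K_n(F)=\inf_{\tau>0}\big\{P(F-\tau)^++(\log n/n)^{1/2}\|F\wedge\tau\|_2\big\},$$

$$\Lambda(F)=\sum_{l\ge0}2^{l/2}\min\big\{\|F\|_2,\ b_l^{-1}+\|FI_{F>b_l}\|_2\big\}.$$

Both are nondecreasing in $F$. The next inequality uses only the first moment of the linear term, which allows the score to have a heavier tail than the remainder.

**THEOREM 3.** *Let $T$ be a cube in the unit ball. Let $f(x,t)$ be measurable in $x$ and continuous in $t\in T$. Suppose that $|f(x,t)|\le F(x)$, that $f(x,t)+t'\phi(x)$ is quasi-convex in $t$, and that $P(F+|\phi|)\le m$. Then, for $n\ge3$,*

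$$E\Big|\min_TP_nf-\min_TPf\Big|\le c\,n^{-2/3}+c\min\Big\{n^{-1/2}\Lambda(F),\ \sum_{j\ge0}K_{2^jn}(F)\Big\},\tag{3.2}$$

*where $c$ depends only on $d$ and $m$.*

*Proof.* Let $D_n=E[\min_TP_nf]$ and $N=2n$. We use Lemma 2 with $f_i=f(X_i,\cdot)$, $F_i=F(X_i)$ and $\phi_i=\phi(X_i)$. For independent Rademacher signs $\varepsilon_j$, put

$$Y(t)=\sum_{j=1}^n\varepsilon_j(f_j(t)-f_{n+j}(t)).$$

Select $X_{n+j}$ if $\varepsilon_j=1$, and $X_j$ otherwise. This gives an i.i.d. sample of size $n$, over which the mean of $f$ is $N^{-1}(\sum_if_i-Y)$. The coefficients of the $f_i$ in $\sum_if_i-Y$ are 0 or 2. By Lemma 2(a),

$$N(D_{2n}-D_n)=E\max_T(Y-\Delta),\qquad\max_T(Y-\Delta)\le\max_U(Y-\Delta)+6W/N.\tag{3.3}$$

We bound the last maximum in two ways, conditionally on the sample. Both use the subgaussian maximal inequality: the maximum of the squares of $J$ Rademacher sums, each of variance at most 2, has mean at most $c\log(1+J)$.

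First, drop $\Delta$ and truncate the $f_i$ at $\pm\tau$. This gives

$$E_\varepsilon\max_UY\le\sum_i(F_i-\tau)^++c\Big(\log N\sum_i(F_i\wedge\tau)^2\Big)^{1/2}.$$

Hence

$$D_{2n}-D_n\le cK_n(F)+c/n.\tag{3.4}$$

Second, let $L$ be the least positive integer with $b_L^4\ge N$. Then $b_{L-1}\le2N^{1/4}$ and $2^L\le c\log N$. For $l<L$, let $\pi_l$ be the map of Lemma 2(b) with $k=b_l^4$. Let $\pi_L$ be the identity on $U$. Each $\pi_l$ has at most $b_l^{20d}$ values.

The vector $v=\mathbf f(\pi_{l+1}t)-\mathbf f(\pi_lt)$ satisfies

$$|v^{(i)}|\le2F_i,\qquad|v|_1\le cWb_l^{-4}+4\Delta(t),\qquad|v|^2\le2b_l|v|_1+4\sum_iF_i^2I_{F_i>b_l}.$$

Consequently $|v|\le c\sigma_l+c(b_l\Delta(t))^{1/2}$, where

$$\sigma_l=\min\Big\{\Big(\sum_iF_i^2\Big)^{1/2},\ W^{1/2}b_l^{-1}+\Big(\sum_iF_i^2I_{F_i>b_l}\Big)^{1/2}\Big\}.$$

Let $Z_l$ be the maximum over $t\in U$ of $|Y(\pi_{l+1}t)-Y(\pi_lt)|/|v|$, with $0/0=0$. Then $E_\varepsilon Z_l^2\le c2^l$. Summing along the chain and using $a\Delta^{1/2}-\Delta\le a^2/4$, we get

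$$Y(t)-\Delta(t)\le Y(\pi_0t)+c\sum_{l<L}Z_l\sigma_l+c\Big(\sum_{l<L}Z_lb_l^{1/2}\Big)^2.$$

The last term has mean at most $c2^Lb_{L-1}\le cN^{1/3}$. By Jensen's inequality, the middle term contributes at most $cN^{1/2}\Lambda(F)$ to (3.3). The first contributes at most $cN^{1/2}\|F\|_2$, and the term $l=0$ of $\Lambda$ shows that $\|F\|_2\le4\Lambda(F)$. Thus

$$D_{2n}-D_n\le cn^{-1/2}\Lambda(F)+cn^{-2/3}.\tag{3.5}$$

Since $T$ is compact, $f$ is continuous in $t$ and $PF<\infty$, the uniform law of large numbers holds in $L_1$. So $D_n\to\min_TPf$. Summing (3.4) or (3.5) over $n,2n,4n,\dots$ bounds $\min_TPf-D_n$ by the right side of (3.2).

Finally, let $t_0$ minimize $Pf$. Then $\min_TP_nf-\min_TPf\le(P_n-P)f(\cdot,t_0)$, and

$$E|(P_n-P)f(\cdot,t_0)|\le\min\{n^{-1/2}\|F\|_2,\ 2K_n(F)\}.$$

The identity $|y|=2y^+-y$ completes the proof. ∎

**THEOREM 4.** *Let $1<\alpha\le2$ and $a_n=n^\gamma$. Let $g$ be a quasi-convex kernel, and assume (A.1)–(A.3) and (D.1).*

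(a) *If $B(X)$ satisfies $(T_\alpha)$, then (1.1) holds.*

(b) *If $PB^\alpha<\infty$, then (1.2) holds.*

*Proof.* Apply Theorem 3 with $f(x,t)=r(x,\delta t)/\delta$, $F=B_\delta$ and $m=P(B+|\phi|)$. This gives (2.1), with $e_n(\delta)$ equal to the right side of (3.2). We check the limit in (D.2).

Under $(T_2)$, we have $\|B_\delta\|_2\to0$. By (1.3) and dominated convergence, $\Lambda(B_\delta)\to0$, as required.

Under $(T_\alpha)$ with $\alpha<2$, take $\tau=n^{1/\alpha}/\log n$. Integrating the tail gives

$$P(B-\tau)^+=o((\tau\log\tau)^{1-\alpha})=o(n^{-\gamma}),$$

$$P(B\wedge\tau)^2=o(\tau^{2-\alpha}(\log\tau)^{1-\alpha})=o(n^{1-2\gamma}/\log n).$$

So $K_n(B)=o(n^{-\gamma})$, and hence $\sum_jK_{2^jn}(B)=o(n^{-\gamma})$. Part (a) follows from Theorem 1.

For (b), the choice $\tau=\|F\|_\alpha(n/\log n)^{1/\alpha}$ gives $K_n(F)\le2\|F\|_\alpha(\log n/n)^\gamma$. Thus

$$e_n(\delta)\le c\|B_\delta\|_\alpha(\log n/n)^\gamma+cn^{-2/3}.$$

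Theorem 1 therefore applies with $(n/\log n)^\gamma$ in place of $a_n$. At this rate the linear term in (1.1) tends to zero. ∎

The envelope condition of Arcones (2000) gives a similar rate without differentiability. Put $G_\delta(x)=\sup_{|\theta|\le\delta}|g(x,\theta_0+\theta)-g(x,\theta_0)|$.

**THEOREM 5.** *Let $g$ be a quasi-convex kernel and let $a_n=(n/\log n)^{1/2}$. Assume (A.1), (A.2) and*

(A.8) *For some $q>0$, all small $\delta$ and all large $u$, $P[(G_\delta/u)\wedge(G_\delta/u)^2]\le c\delta^2u^{-1-q}$.*

*Then $\hat\theta_n-\theta_0=O_{\Pr}((\log n/n)^{1/2})$.*

*Proof.* Using (A.8) at one fixed $u$ gives $PG_\delta\le c\delta$. So Theorem 3 applies with $\phi=0$, $F=G_\delta/\delta$ and a fixed $m$. If $a_n\delta$ is large, the choice $\tau=(a_n\delta)^{2/(1+q)}$ and (A.8) give

$$K_n(G_\delta)\le c\delta^2\tau^{-q}+ca_n^{-1}\delta\tau^{(1-q)/2}\le c\delta^2(a_n\delta)^{-2q/(1+q)}.$$

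Hence (2.2) holds with $\phi=0$ and with right side $c(a_n\delta)^{-2q/(1+q)}+cn^{-2/3}/\delta$. The sum over $\delta=2^{-j}\delta_1\ge L/a_n$ is at most $cL^{-2q/(1+q)}+o(1)$. We conclude as in the first part of the proof of Theorem 1. ∎

## 4. LOWER BOUNDS FOR LOCATION ESTIMATORS

In this section $d\ge2$, $\Theta=\mathbb R^d$, $\theta_0=0$, $\delta_0=1$, $a_n=n^\gamma$ and $g(x,\theta)=\rho(x-\theta)$. The estimator $\hat\theta_n$ is any measurable exact minimizer of $M_n$. Let $\rho_0(x)=(1+|x|^2)^{1/2}-1$. We call $(\rho,P)$ a *regular location model of index $\alpha$* if:

(L.1) $\rho$ is even, continuous and quasi-convex, $\rho_0(x)\le\rho(x)\le c|x|$, and $P$ is symmetric.

(L.2) $M$ is finite, $\inf_{|\theta|\ge\delta}M(\theta)>0$ for each $\delta>0$, (A.2) holds, and $\hat\theta_n\to0$ a.s.

(L.3) (D.1) holds, and $a_nP_n\phi$ converges to a symmetric $\alpha$-stable law with a positive density. If $\alpha=2$, then $\phi$ is bounded.

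Such a model satisfies the standing assumptions of Theorem 4.

The first lemma lets us prescribe the kernel near $\theta=0$ separately at countably many points. Let $\mathbf 1=(1,\dots,1)'$.

**LEMMA 6.** *Let $f_1,f_2,\dots$ be continuous quasi-convex functions on $\mathbb R^d$, nonincreasing in each coordinate, with $f_k(0)=0$. Put $A_k=f_k(-\mathbf 1)-f_k(\mathbf 1)$. Let $R_0=1$, $R_k\ge\max(8R_{k-1},A_k)$ and $x_k=R_k\mathbf 1$. Then there is a function $\rho$ as in (L.1), equal to $\rho_0$ on the unit ball, such that*

$$\rho(\pm x_k-\theta)-\rho(\pm x_k)=f_k(\pm\theta)\qquad\text{for }|\theta|\le1,\tag{4.1}$$

$$|\rho(\pm x_k-\theta)-\rho(\pm x_k)|\le A_k+c_0|\theta|\qquad\text{for all }\theta,\tag{4.2}$$

*where $c_0\ge1$ depends only on $d$.*

*Proof.* Define

$$\tilde f_k(\theta)=\big(f_k(\theta)\vee f_k(\mathbf 1)\big)\wedge f_k(-\mathbf 1)-4d\big(\min_l\theta^{(l)}-1\big)^+.$$

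This equals $f_k$ on $[-1,1]^d$. Where the second term is nonzero, the first equals $f_k(\mathbf 1)$. So a sublevel set of $\tilde f_k$ is a translated orthant, a sublevel set of $f_k$, or $\mathbb R^d$. Hence $\tilde f_k$ is quasi-convex. Put

$$\rho_k(x)=2dR_k+\max\{\tilde f_k(x_k-x),\tilde f_k(x_k+x)\},\qquad\rho=\sup_{k\ge0}\rho_k.$$

For $k\ge1$ we have $\rho_k\le2dR_k+A_k\le(2d+1)R_k$ everywhere. Also $\rho_k(x)\le0$ if $|x|_\infty\le R_k/4$. Thus the supremum is locally finite, $\rho$ is as in (L.1), and $\rho=\rho_0$ on the unit ball.

Let $x=x_k-\theta$ with $|\theta|\le1$. Then $2dR_k+\tilde f_k(x_k-x)=2dR_k+f_k(\theta)\ge(2d-1)R_k$. All other terms in the supremum are smaller:

- The second term of $\rho_k$, and each $\rho_j$ with $j>k$, is nonpositive.
- For $1\le j<k$, $\rho_j\le(2d+1)R_k/8$.
- $\rho_0(x)\le9d^{1/2}R_k/8$.

This proves (4.1) at $x_k$, and shows that $\rho(x_k)=2dR_k$.

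For all $\theta$, we have $\rho(x_k-\theta)-\rho(x_k)\ge\tilde f_k(\theta)\ge-A_k-4d|\theta|$. If $|\theta|\le R_k$, then $|x_k-\theta|_\infty\le2R_k\le R_{k+1}/4$, so $\rho(x_k-\theta)\le2dR_k+A_k$. If $|\theta|>R_k$, then $\rho(x_k-\theta)\le c|x_k-\theta|\le c|\theta|$. This proves (4.2) at $x_k$. The statements at $-x_k$ follow because $\rho$ is even. ∎

Next we construct quasi-concave functions that realize every pattern of signs. Let $\psi(y)=|y|+e^{-|y|}-1$, so that $\psi(0)=\psi'(0)=0$, $|\psi'|\le1$ and $\psi''(y)=e^{-|y|}$.

**LEMMA 7.** *There are smooth quasi-concave functions $w_k:\mathbb R^d\to[0,1]$, $k\ge1$, nondecreasing in each coordinate, and a constant $c_1$, such that:*

(a) *$w_k(t)=0$ if $t^{(1)},t^{(2)}\le1/10$.*

(b) *$|\nabla w_k|\le c_12^{24k}$, and $w_k(t)+c_12^{24k}(\psi(t^{(1)})+\psi(t^{(2)}))$ is convex.*

(c) *For every sequence of signs $s_k$ there is a point $t$, with $|t|\le1$ and $t^{(1)},t^{(2)}>0$, such that $s_k(w_k(t)-1/2)\ge1/8$ for all $k$.*

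*Proof.* Let $\chi$ be smooth and nondecreasing, equal to 0 on $(-\infty,-2]$, to $1/2+y/4$ on $[-1,1]$, and to 1 on $[2,\infty)$. With $\lambda_k=64^k$ and $y_l=\exp(-t^{(l)})$, put

$$\Phi_k(t)=\lambda_k^2(1-y_1^2-y_2^2)+\cos(\lambda_ky_1),\qquad w_k=\chi\circ\Phi_k.$$

The function $\lambda^2y^2-\cos(\lambda y)$ is convex and increasing on $[0,\infty)$. So $\Phi_k$ is concave and nondecreasing in each coordinate, and $w_k$ has the required shape. Part (a) holds because $1-2e^{-1/5}<-1/2$.

Where $\Phi_k\ge-2$, we have $y_1^2+y_2^2\le2$, and therefore $y_l\le2\exp(-|t^{(l)}|)$. On this set,

$$|\partial_l\Phi_k|+|\partial_l^2\Phi_k|\le c\lambda_k^2\exp(-|t^{(l)}|),\qquad l=1,2,$$

and the mixed derivatives vanish. Outside it, $w_k=0$. Hence $|\nabla w_k|\le c\lambda_k^2$ and

$$|v'\nabla^2w_k(t)v|\le c\lambda_k^4\sum_{l=1}^2(v^{(l)})^2\psi''(t^{(l)}).$$

Since $\lambda_k^4=2^{24k}$, part (b) follows.

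For $1/2\le z\le3/4$, let $t(z)=(-\log z,-\frac12\log(1-z^2),0,\dots,0)'$. Then $|t(z)|<1$ and $w_k(t(z))=1/2+\cos(\lambda_kz)/4$. Every closed interval of length $8\pi/(3\lambda_k)$ contains a closed interval of length $2\pi/(3\lambda_k)$ on which $s_k\cos(\lambda_kz)\ge1/2$. The usual nested interval argument for lacunary series, started from $[1/2,3/4]$, gives (c). ∎

We use these functions in groups, one group for each sample size in a sequence. A *block* consists of a sample size $n$ and finitely many triples $(p_i,h_i,k_i)$, $i\in I$. Here $p_i>0$, $\sum_ip_i\le1/2$, $h_i\ge1$, and $k_i$ is a positive integer. Let $N_i$ be the counts, in $n$ independent trials, of disjoint events with probabilities $p_i$. Define

$$\Xi_k=\sum_{i:k_i=k}h_i(N_i/n-p_i),\qquad\mu=\sum_kE|\Xi_k|,\qquad\sigma^2=\sum_ip_ih_i^2,\qquad\beta=\sum_ip_ih_i2^{24k_i}.$$

The block will displace the estimator by at least a constant times $\mu$. The number $\beta$ measures the cost of cancelling its effect on the risk.

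**LEMMA 8.** *Let $1<\alpha\le2$. Suppose that a sequence of blocks satisfies*

$$n_j\to\infty,\qquad\beta_j\to0,\qquad n_j\mu_j^2/\sigma_j^2\to\infty,\qquad\inf_ja_{n_j}\mu_j>0.\tag{4.3}$$

*Then, after passing to a subsequence, there is a regular location model of index $\alpha$, with $P$ discrete and $2V=p_0\,\mathrm{Id}$ for some $p_0\ge1/2$, such that*

$$\Pr\{B(X)>u\}\le2\sum_j\sum_{i\in I_j}p_iI_{10h_i>u}\qquad\text{for all large }u,\tag{4.4}$$

$$\Pr\{|\hat\theta_{n_j}|\le\mu_j/80,\ |P_{n_j}\phi|\le\mu_j/800\}\to0.\tag{4.5}$$

*Proof.* Fix a small $\omega>0$. Put $\delta_j=\mu_j/8$ for $j\ge1$. This tends to zero, because $\mu_j\le2\beta_j$. Pass to a subsequence with $\delta_1\le1/10$, $\delta_{j+1}\le\delta_j^3$ and $\max(1,2c_1)\sum_j\beta_j\le\omega$. Define

$$H(\theta)=\sum_j\sum_{i\in I_j}p_ih_i\delta_jw_{k_i}(\theta/\delta_j),\qquad\kappa(y)=c_1\sum_j\sum_{i\in I_j}p_ih_i2^{24k_i}\delta_j\psi(y/\delta_j).$$

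By Lemma 7, the differentiated series converge uniformly. So $H$ and $\kappa$ are continuously differentiable, with partial derivatives bounded by $\omega/2$. Both vanish at 0 together with their first derivatives. Moreover, $H(\theta)+\sum_l\kappa(\theta^{(l)})$ is convex.

Consider the following functions and weights.

1. For each $j$ and $i\in I_j$, the function $-h_i\delta_jw_{k_i}(\theta/\delta_j)$, with weight $p_i$.
2. The function $\omega^{-1}\big(H(\theta)+\sum_l\kappa(\theta^{(l)})\big)-\sum_l\theta^{(l)}$, with weight $\omega$.
3. For each $l\le d$, the function $-\omega^{-1}\kappa(\theta^{(l)})-\theta^{(l)}$, with weight $\omega$.
4. Only if $\alpha<2$: for each $l\le d$ and each integer $s\ge1$, the function $-s\theta^{(l)}$, with weight $\omega s^{-1-\alpha}$.

All of them vanish at 0 and are nonincreasing in each coordinate. They are also quasi-convex: type 1 by Lemma 7, type 2 by convexity, and types 3 and 4 as monotone functions of one coordinate. Their weighted sum is linear in $\theta$.

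Enumerate them as $f_k$ and apply Lemma 6. Let $P$ give the weight of $f_k$ to each of $x_k$ and $-x_k$, and put the remaining mass $p_0$ at 0. For $\omega$ small enough,

$$2\sum_kP\{x_k\}(A_k+c_0)\le c\omega\le1/10.$$

In particular, $p_0\ge9/10$.

We check that this model is regular. By (4.1), the linear functions arising from the points $x_k$ and $-x_k$ cancel. Hence

$$M(\theta)=p_0\rho_0(\theta)\qquad\text{for }|\theta|\le1.\tag{4.6}$$

For $|\theta|\ge1$ we have $\rho(\theta)\ge0.4|\theta|$, so (4.2) gives $|\theta|/4\le M(\theta)<\infty$. By the same bound and the strong law, almost surely $M_n(\theta)\ge|\theta|/5$ for all $|\theta|\ge1$ and all large $n$. The uniform strong law on the unit ball now gives (L.2).

The kernel is differentiable at $\theta=0$ at every atom of $P$; let $\phi$ be its gradient there, and 0 off the atoms. At an atom of type 1, Lemma 7(a) gives $\phi=0$ and $B\le10h_i$. At all other atoms, $B\le c$. This proves (D.1) and (4.4).

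If $\alpha=2$, then $\phi$ is bounded and symmetric, and the atoms of type 3 make its covariance nonsingular. If $\alpha<2$, the atoms of type 4 give

$$1-E\cos(u'\phi(X))\sim c\sum_l|u^{(l)}|^\alpha\qquad\text{as }u\to0.$$

So (L.3) holds in both cases.

To prove (4.5), take $n=n_j$ and $|\theta|\le\delta_j$. Split $(P_n-P)r(\cdot,\theta)$ according to the atoms.

- Type 4 and the blocks before the $j$th contribute zero.
- The origin and types 2 and 3 form a finite set of atoms, on which $r=o(|\theta|)$. They contribute $o_{\Pr}(\delta_jn^{-1/2})=o_{\Pr}(\delta_j^2)$, by (4.3).
- The supremum of the absolute contribution of the later blocks has mean at most $4\sum_{l>j}\delta_l\beta_l=O(\delta_j^3)$.

Thus, uniformly for $|\theta|\le\delta_j$,

$$M_n(\theta)=p_0\rho_0(\theta)+\theta'P_n\phi+U_j(\theta)+o_{\Pr}(\delta_j^2),\tag{4.7}$$

where $U_j$ is the contribution of the $j$th block. It vanishes for $|\theta|\le\delta_j/10$.

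Form the variables $\Xi_k$ from the counts at the atoms of this block in the positive orthant. Choose $t$ by Lemma 7(c), with $s_k\Xi_k=|\Xi_k|$. The reflected atoms contribute nothing at $\delta_jt$, because $w_k(-t)=0$. Therefore

$$U_j(\delta_jt)=-\delta_j\sum_k\Xi_kw_k(t)\le-\delta_j\Gamma/8,\qquad\text{where }\Gamma=\sum_k(|\Xi_k|+4\Xi_k).$$

We have $E\Gamma=\mu_j$. Give an observation height $h_i$ if it is counted in $N_i$, and height 0 otherwise. Replacing an observation of height $h$ by one of height $h'$ changes $\Gamma$ by at most $5(h+h')/n$. The Efron–Stein inequality gives $\operatorname{Var}\Gamma\le50\sigma_j^2/n=o(\mu_j^2)$. Hence $U_j(\delta_jt)\le-\delta_j^2(1+o_{\Pr}(1))$.

On the event $|P_n\phi|\le\delta_j/100$, (4.7) and $\rho_0(\theta)\le|\theta|^2/2$ now give

$$M_n(\delta_jt)\le-0.49\,\delta_j^2+o_{\Pr}(\delta_j^2),\qquad\inf_{|\theta|\le\delta_j/10}M_n(\theta)\ge-0.001\,\delta_j^2+o_{\Pr}(\delta_j^2).$$

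This proves (4.5). ∎

We can now show that neither part of Theorem 4 can be improved.

**THEOREM 9.** *Let $d\ge2$ and $1<\alpha\le2$.*

(a) *Let $\xi$ be a nonnegative random variable that does not satisfy $(T_\alpha)$. Then there is a regular location model of index $\alpha$ such that*

$$\Pr\{B(X)>u\}\le\Pr\{\xi>u\}\qquad\text{for all large }u,\tag{4.8}$$

*and (1.1) fails. If $\alpha=2$, then moreover $n^{1/2}|\hat\theta_n|\xrightarrow{\Pr}\infty$ along a subsequence.*

(b) *Let $\eta_n>0$ tend to zero. Then there is a regular location model of index $\alpha$ with $PB^\alpha<\infty$ such that, along a subsequence,*

$$\frac{|\hat\theta_n|}{\eta_n(\log n/n)^{\gamma}}\xrightarrow{\Pr}\infty.$$

*Proof.* Two of the three cases use the block with triples $(1/n,h,k)$, $k=1,\dots,\ell$. For a binomial $(n,1/n)$ variable $N$ with $n\ge2$, we have $E|N-1|=2(1-1/n)^n\in[1/2,1]$. So this block satisfies

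$$\frac{\ell h}{2n}\le\mu\le\frac{\ell h}n,\qquad\frac{n\mu^2}{\sigma^2}\ge\frac\ell4,\qquad\beta\le\frac{\ell h}n2^{24\ell}.\tag{4.9}$$

*Part (b).* Put $\tau_n=\max\{\eta_n,(\log n)^{-\gamma}\}^{1/2}$. Take $\ell=\lfloor b\log n\rfloor$ and $h=\tau_n(n/\ell)^{1/\alpha}$, where $b>0$ is so small that $2^{24\ell}\le n^{\gamma/2}$. By (4.9), $\beta\to0$ and $\mu\asymp\tau_n(\log n/n)^\gamma$. In particular, $a_n\mu\to\infty$.

Choose $n_j$ with $\sum_j\tau_{n_j}^\alpha<\infty$, and apply Lemma 8. By (4.4), $PB^\alpha\le c+c\sum_j\tau_{n_j}^\alpha<\infty$. Since $P_{n_j}\phi=o_{\Pr}(\mu_j)$, (4.5) gives $\Pr\{|\hat\theta_{n_j}|>\mu_j/80\}\to1$. The claim follows because $\tau_n/\eta_n\to\infty$.

*Part (a) for $\alpha<2$.* There are $a>0$ and $u_j\uparrow\infty$ with $\Pr\{\xi>u_j\}\ge au_j^{-\alpha}(\log u_j)^{1-\alpha}$. Take

$$\ell_j=\lfloor b\log u_j\rfloor,\qquad h=u_j/10,\qquad n_j=\lceil4a^{-1}\ell_ju_j^\alpha(\log u_j)^{\alpha-1}\rceil,$$

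where $b>0$ is so small that $2^{24\ell_j}\le u_j^{(\alpha-1)/2}$. Then $n_j\asymp(u_j\log u_j)^\alpha$. By (4.9), $\beta_j\to0$ and $\mu_j\asymp a_{n_j}^{-1}$. We may assume that $\ell_j/n_j$ decreases by a factor of at least 2 at each step.

Apply Lemma 8. Given a large $u$, let $j$ be the first index with $u_j>u$. By (4.4),

$$\Pr\{B(X)>u\}\le4\ell_j/n_j\le\Pr\{\xi>u_j\}\le\Pr\{\xi>u\}.$$

The stable limit has a positive density, so $\liminf_j\Pr\{|P_{n_j}\phi|\le\mu_j/800\}>0$. By (4.5), with probability bounded away from zero for large $j$,

$$|\hat\theta_{n_j}+2^{-1}V^{-1}P_{n_j}\phi|\ge\frac{\mu_j}{80}-\frac{\mu_j}{400}\ge ca_{n_j}^{-1}.$$

Hence (1.1) fails.

*Part (a) for $\alpha=2$.* Here each block must use many different heights. Let $\zeta=\lfloor\xi/10\rfloor$ and

$$s_m^2=E[\zeta^2I_{b_{m+6}<\zeta\le b_{m+7}}],\qquad\bar s_m=s_m\wedge1,\qquad m\ge0.$$

If $\xi>b_{l+7}$, then $\zeta\ge\xi/20>b_{l+6}$. So $(E[\xi^2I_{\xi>b_{l+7}}])^{1/2}\le20\sum_{m\ge l}s_m$. Since (1.3) fails, $\sum_m2^{m/2}s_m=\infty$, and hence also $\sum_m2^{m/2}\bar s_m=\infty$. Choose $m_1<m_2<\cdots$ such that

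$$L_j:=\sum_{m_j\le m<m_{j+1}}2^{m/2}\bar s_m\ge j.$$

The $j$th block is defined as follows. For each $m\in[m_j,m_{j+1})$, each integer $h\in(b_{m+6},b_{m+7}]$ with $\Pr\{\zeta=h\}>0$, and each integer $k\in[2^m,2^{m+1})$, it contains the triple

$$\big(2^{-m-1}(\bar s_m/s_m)^2\Pr\{\zeta=h\},\ h,\ k\big).$$

The total weight of all these triples is at most $1/2$. The triples with a given $m$ contribute at most $2^{48\cdot2^m}\bar s_m^2/b_{m+6}\le2^{-16\cdot2^m}$ to $\beta_j$. So $\beta_j\to0$. Also

$$\sigma_j^2\le\sum_{m_j\le m<m_{j+1}}\bar s_m^2\le2^{-m_j}L_j^2.$$

Fix $j$ and let $n\to\infty$. For $2^m\le k<2^{m+1}$, the variable $n^{1/2}\Xi_k$ is asymptotically normal. Its variance does not depend on $n$, and by the Cauchy–Schwarz inequality it is at least

$$\tfrac12\sum_{i:k_i=k}p_ih_i^2=2^{-m-2}\bar s_m^2.$$

By uniform integrability, first absolute moments converge too. We may therefore choose $n_j\uparrow\infty$ so large that $n_j^{1/2}\mu_j\ge L_j/4$.

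Now (4.3) holds, and Lemma 8 applies. The right side of (4.4) is at most $\Pr\{10\zeta>u\}\le\Pr\{\xi>u\}$. Since $n_j^{1/2}\mu_j\to\infty$, (4.5) gives $n_j^{1/2}|\hat\theta_{n_j}|\xrightarrow{\Pr}\infty$. ∎

## 5. SOME CONSEQUENCES

Condition $(T_\alpha)$ passes from $\xi$ to any variable whose tail is eventually bounded by that of $\xi$. Theorems 4 and 9 therefore give the following characterization.

**THEOREM 10.** *Let $d\ge2$, $1<\alpha\le2$ and $a_n=n^{1-1/\alpha}$. For a nonnegative random variable $\xi$, the following are equivalent:*

(i) *$\xi$ satisfies $(T_\alpha)$.*

(ii) *(1.1) holds for every quasi-convex kernel, distribution and estimator satisfying (A.1)–(A.3), (D.1) and (4.8).*

(iii) *(1.1) holds in every regular location model of index $\alpha$ satisfying (4.8).*

Theorem 14 of Arcones (2000) asserts (1.1) for $d=1$ and a continuous unimodal $\rho$ that stays below its limit inferior at infinity. It assumes a well-separated minimum of $M$, conditions (A.2), (A.3) and (A.8), and two conditions on the remainder. For $a_n=n^{1/2}$ these two are:

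(A.7) $n\Pr\{\sup_{|\theta|\le Ln^{-1/2}}|r(X,\theta)|\ge\eta\}\to0$ for all $L,\eta>0$.

(A.9) $nE[|r(X,n^{-1/2}\theta)|\wedge r^2(X,n^{-1/2}\theta)]\to0$ for all $\theta$.

By Theorem 5, a consistent estimator over a quasi-convex loss has error $O_{\Pr}((\log n/n)^{1/2})$ under these hypotheses, in any dimension. For $d\ge2$, no better rate follows from them.

**THEOREM 11.** *Let $d\ge2$, let $0<p<\infty$, and let $\eta_n>0$ tend to zero. There is a regular location model of index 2 that has $E|X|^p<\infty$, satisfies (A.7), (A.8) and (A.9), and yet has*

$$\limsup_{n\to\infty}\Pr\{|\hat\theta_n|>\eta_n(\log n/n)^{1/2}\}=1.$$

*In particular, $n^{1/2}\hat\theta_n$ need not be bounded in probability, although the score is bounded.*

*Proof.* Take the model of Theorem 9(b) with $\alpha=2$. Since $G_\delta\le\delta(B+|\phi|)$, condition (A.8) holds with $q=1$. By dominated convergence,

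$$E\Big[\sup_{|\theta|\le\delta}r^2(X,\theta)\Big]\le\delta^2PB_\delta^2=o(\delta^2).$$

This gives (A.7) and (A.9).

It remains to arrange the moment. List the functions of types 2 and 3 first, and then the blocks in order. In the $j$th block, $A_k\le\delta_jh\le\tau_{n_j}^2$. So the $A_k$ are bounded, and we may take $R_k=c8^k$ in Lemma 6. Choose the $n_j$ so that $\ell_{j+1}\ge2\ell_j$. Then

$$E|X|^p\le c+c\sum_j\ell_jn_j^{-1}64^{p\ell_j}.$$

This is finite if the constant $b$ in $\ell_j=\lfloor b\log n_j\rfloor$ is small enough. For the last assertion, take $\eta_n=(\log n)^{-1/4}$. ∎

Finally, Lemma 7 shows why Section 3 compares minima instead of bounding uniform deviations. Let $X$ be uniform on $\{1,\dots,K\}$ and let $f(k,t)=-w_k(t)$, which is quasi-convex in $t$ and bounded by 1. Choose the sign $+1$ at the sampled indices and $-1$ elsewhere. Lemma 7(c) gives

$$\sup_{|t|\le1}|(P_n-P)f(\cdot,t)|\ge1/4-n/K.$$

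Since $K$ is arbitrary, no bound in terms of the envelope alone can make this supremum small.
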